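# Solving Spliced Isotone and Timetabling Problems With Convex Piecewise-Linear Costs After $O(m\log m)$ Preprocessing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimization, under chain constraints, of a sum of $n$ convex piecewise-linear functions with $m\ge n$ kink points in all. The cascading descent algorithm of Pan and Shi solves one such instance in $O(m\log m)$ time. We show that the same time, with $O(m\log m)$ space on a real RAM, suffices to prepare for all instances spliced from it. For any concatenation of $k\le m$ contiguous pieces, each with an arbitrary shift of its argument, the optimal value is then found in $O(k\log m\log^*k)$ worst-case time. In the algebraic computation tree model, this is optimal for fixed $k$ and within a factor $O(\log^*k)$ of optimal in general. Consequently, any swap, block relocation, or block reversal in a job sequence with such costs can be evaluated exactly in $O(\log m)$ time. We also give a tradeoff between the times for evaluating and for carrying out moves. Its exponents are optimal under the online matrix–vector conjecture.**

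***Note to Practitioners*—Local search for just-in-time scheduling must compute the cost of many sequences that differ from the current one in a few cuts. This paper computes each cost, with optimally inserted idle time, without scanning the jobs between the cuts. Job costs must be convex and piecewise linear. Release dates and deadlines are allowed. The results are worst-case guarantees, and no implementation is reported.**

***Index Terms*—Data structures, isotonic regression, local search, scheduling, timetabling.**

## I. Introduction

Isotone optimization problems enter the work of Pan and Shi [17] on single-machine sequencing in two ways: they yield a Lagrangian lower bound, and they determine the best timetable of a fixed job sequence. A timetabling problem is seldom solved only once. A search procedure cuts the current sequence into a few pieces, rearranges them, and asks for the new optimal cost. We formalize this task as follows.

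Let $f_1,\ldots,f_n$ be convex piecewise-linear functions on $\mathbb R$. Each is given by its leftmost line and its kink points with their slope increments. There are $m$ kink points in total. We give every function at least one, of increment zero if necessary, and assume $m\ge2$. The *piece* $(u,v]$ is the list $f_{u+1},\ldots,f_v$.

A *query* consists of bounds $L\le U$ and $k\le m$ pieces $(u_i,v_i]$ with real *shifts* $\delta_i$. The pieces may overlap and may come in any order. Replace each $f_j$ in the $i$th piece by $f_j(\cdot+\delta_i)$, and concatenate the pieces into a list $\tilde f_1,\ldots,\tilde f_{\tilde n}$. The *spliced problem* is

$$(\mathbf{SP})\qquad \min\sum_{j=1}^{\tilde n}\tilde f_j(x_j)\quad\text{s.t. } L\le x_1\le\cdots\le x_{\tilde n}\le U .$$

The single unshifted piece $(0,n]$ with infinite bounds is the problem of [17], with the indices reversed. Theorem 8 of [17] solves it in $O(m\log m)$ time, passing through the prefixes $(0,v]$ on the way. For functions with one kink point, related $O(n\log n)$ algorithms are due to Garey *et al.* [6], Ahuja and Orlin [1], and Rote [18]. Kolmogorov *et al.* [14] obtain $O(n\log\log n)$ time when each function has $O(1)$ kink points. All of these solve one instance at a time.

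Vidal *et al.* [20] survey the reoptimization of timetables by concatenation. The result closest to ours is that of Ibaraki *et al.* [11], applied to earliness–tardiness scheduling in [15]. They store forward and backward cost functions in balanced trees, and evaluate the moves of particular neighborhoods in logarithmic amortized time. Hendel and Sourd [8] and Kedad-Sidhoum and Sourd [13] give other accelerated neighborhood searches. For general convex piecewise-linear costs with inserted idle time, we know of no earlier method that, after near-linear preprocessing, evaluates an arbitrary move displacing long inner pieces in polylogarithmic time.

Our main result, Theorem 8, spends $O(m\log m)$ time and space once. It then finds the optimal value of any query in $O(k\log m\log^*k)$ time, and any coordinate of an optimal solution in $O(\log m)$ further time. Here $\log^*k$ is the iterated logarithm, taken to be at least one. Reading off all coordinates for the piece $(0,n]$ recovers the time bound of [17]. All our algorithms are deterministic. They run on a real RAM, with unit-cost arithmetic and comparisons on reals and the usual operations on $O(\log m)$-bit indices.

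Section II reduces a piece to two variables. Section III develops an algorithm for isotone problems whose derivatives are accessible only through search trees. Section IV provides such trees for all pieces at once. Section V proves the main theorem and applies it to timetabling. Lower bounds follow in Section VI, and open questions in Section VII.

## II. Reduction to Two Variables per Piece

### A. Derivation

Let $g_j$ be the right-hand derivative of $f_j$. Throughout, a *step function* is right-continuous with finitely many jumps, and its values at $\pm\infty$ are its limits. For each *cut* $i\in\{0,\ldots,n\}$, put

$$F_i=\sum_{j\le i}f_j,\qquad S_i=\sum_{j\le i}g_j.$$

For $u\le v$, define

$$E_{uv}(t)=\max_{u\le i\le v}S_i(t),\qquad A_{uv}=E_{uv}-S_u,\qquad B_{uv}=S_v-E_{uv}.$$

Let $\kappa_{uv}(t)$ be the largest cut attaining the maximum. Thus $A_{uv}(t)$ is the largest prefix sum of $g_{u+1}(t),\ldots,g_v(t)$, and $B_{uv}(t)$ is the smallest suffix sum, empty sums included. Both are nondecreasing step functions, and $A_{uv}\ge0\ge B_{uv}$.

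The step function $\kappa_{uv}$ is also nondecreasing. Indeed, if $u\le i<i'=\kappa_{uv}(t)$, then $S_{i'}-S_i$ is nonnegative at $t$ and hence at every later point.

Bounds are finite until Section V. Let $z_{uv}(L,U)$ be the optimal value for the single unshifted piece $(u,v]$. The next lemma is the known threshold decomposition (see, e.g., [10], [14], [19]).

**Lemma 1:** We have

$$z_{uv}(L,U)=F_v(U)-F_u(L)-\int_L^U E_{uv}(t)\,dt. \tag{1}$$

A feasible $x$ is optimal if and only if the cut $i(t)=u+|\{j:x_j\le t\}|$ attains $E_{uv}(t)$ for all $t\in[L,U)$. One optimal solution, called *canonical*, is the feasible $x$ determined by

$$x_j\le t\iff\kappa_{uv}(t)\ge j\qquad(L\le t<U). \tag{2}$$

*Proof:* Summing $f_j(x_j)=f_j(U)-\int_{x_j}^Ug_j$ shows that the cost of $x$ is

$$F_v(U)-F_u(L)-\int_L^US_{i(t)}(t)\,dt.$$

The integrand is a step function bounded above by $E_{uv}$. It equals $E_{uv}$ when $x_j$ is the least $t\in[L,U)$ with $\kappa_{uv}(t)\ge j$, or $U$ if there is none. All three assertions follow. ■

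### B. Transformation of the Problem

By (1), the two bounds of a piece act separately. For $\xi\le\xi'$,

$$z_{uv}(\xi,\xi')=F_v(0)-F_u(0)+\int_0^{\xi}A_{uv}+\int_0^{\xi'}B_{uv}. \tag{3}$$

Summarizing a subsequence by cost functions of its two ends is an idea from the timing literature [8], [20]. We use it in the following form.

**Lemma 2:** Divide an isotone problem with bounds $L,U$ into $k$ consecutive parts, with associated functions $A_i,B_i$. Let $\xi$ be optimal for the *reduced problem*, which has the same bounds and $2k$ costs with derivatives $A_1,B_1,\ldots,A_k,B_k$. Solving part $i$ optimally within the bounds $\xi_{2i-1},\xi_{2i}$, for every $i$, gives an optimal solution of the whole problem.

*Proof:* A vector is feasible if and only if, for some $L\le\xi_1\le\cdots\le\xi_{2k}\le U$, its $i$th part is nondecreasing and lies in $[\xi_{2i-1},\xi_{2i}]$ for every $i$. For fixed $\xi$, the parts are independent. By (3), the sum of their optimal values is the reduced objective plus a constant. ■

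## III. Solving Isotone Problems Given by Search Trees

### A. Preliminaries

The functions $A_i$ and $B_i$ may have $\Theta(m)$ jumps, so a query cannot afford to list them. We access them as follows.

A *search tree* for a nondecreasing step function $h$ is a binary tree whose nodes are intervals $[l,r)$, the root being $\mathbb R$. An internal node has a *pivot* $a\in(l,r)$ and children $[l,a)$ and $[a,r)$. On each leaf, $h$ is constant.

The tree is accessed by *cursors*. A cursor is a constant-size record of a node. In $O(1)$ time it yields the interval, the pivot $a$, the value $h(a)$, and cursors for the children; at a leaf, it yields the interval and the constant value. A cursor for the root is given. After visiting the two extreme leaves once, we may let cursors carry $h(l)$ and $h(r)$ too, since every finite endpoint is the pivot of an ancestor.

A *locator* for $h$ is a process that searches for an unknown target $x\in[L,U]$. Until it announces $x$, it displays a triple $(a^-,y,a^+)$ such that

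$$h(t)\le y\ \text{ for }t<a^-,\qquad h(t)\ge y\ \text{ for }t\ge a^+. \tag{4}$$

The numbers $a^\pm$ may be infinite. On receiving a true *message*, either "$x\le a^+$" or "$x\ge a^-$," the locator displays a new triple or announces $x$. It has no control over which message arrives.

### B. Coordinating the Searches

Consider $K$ costs with derivatives $h_1,\ldots,h_K$ and canonical solution $x$. Suppose that each $h_j$ has a locator with target $x_j$. Although the displays refer to unrelated points, they always permit progress on some variable. This resembles the simultaneous search of two convex chains in [16].

**Algorithm. Coordinate**

- Step 0) Mark $x_0=L$, $x_{K+1}=U$, and all announced targets as known.
- Step 1) If all variables are known, **STOP**. Otherwise, take a maximal run $p+1,\ldots,q$ of unknown variables. Let $c$ be the largest maximizer of $Y_i=\sum_{p<j\le i}y_j$ over $p\le i\le q$.
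- Step 2) If $c>p$, choose $j\in(p,c]$ with the largest $a_j^+$. If $a_j^+\le x_p$, record $x_j=x_p$. Otherwise, send "$x_j\le a_j^+$."
- Step 3) If $c=p$, choose $j\in(p,q]$ with the smallest $a_j^-$. If $a_j^-\ge x_{q+1}$, record $x_j=x_{q+1}$. Otherwise, send "$x_j\ge a_j^-$."
- Step 4) Record any new display or announcement, and go to 1.

**Lemma 3:** Algorithm Coordinate computes the canonical solution. If it sends $R$ messages, it takes $O((K+R)\log 2K)$ time outside the locators.

*Proof:* Let $S_i$ and $\kappa$ refer to $h_1,\ldots,h_K$. Note that (2) also holds for $x_0$ and $x_{K+1}$.

In Step 2), we claim that $x_j\le t:=\max\{a_j^+,x_p\}$. This is clear if $t\ge U$. Otherwise, (2) gives $\kappa(t)\ge p$. By (4), $h_i(t)\ge y_i$ for all $i\in(p,c]$, so

$$S_c(t)-S_i(t)\ge Y_c-Y_i\ge0\qquad(p\le i<c).$$

Hence $\kappa(t)\ge c\ge j$, which proves the claim.

In Step 3), we claim that $x_j\ge\min\{a_j^-,x_{q+1}\}$. If not, put $t=x_j<U$. Then $j\le\kappa(t)\le q$ by (2), and $h_i(t)\le y_i$ for all $i\in(p,q]$ by (4). Thus

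$$S_{\kappa(t)}(t)-S_p(t)\le Y_{\kappa(t)}<0,$$

contradicting the definition of $\kappa$.

Since $x_p\le x_j\le x_{q+1}$, the two claims justify every message and every recorded value.

There are at most $K+R$ iterations. Keep the runs on a stack, and the displays at the leaves of a balanced tree. Each node stores the sum and the last maximum prefix sum of its $y_j$, its largest $a_j^+$, and its smallest $a_j^-$, with their positions. An iteration then takes $O(\log 2K)$ time. ■

### C. A Locator for a Bundle of Trees

If each message advanced one cursor by one level, trees of depth $D$ would cost $O(KD\log 2K)$ time. To reduce the last factor, we let one message serve many trees.

Let $h=\Phi(h_1,\ldots,h_s)$, where $\Phi$ is nondecreasing in every argument and can be evaluated in $O(s)$ time. Suppose that every $h_i$ has a search tree of depth at most $D$, where $D\ge\log_2 2s$.

We use linear-time weighted medians, with weights in the manner of Cole [3]. We also use Frederickson's theorem [4] (see also [12]): the $N$ smallest items of a heap-ordered binary tree, explored from its root, can be found in $O(N)$ time. It follows that the $N$ smallest items of $s$ sorted linked lists can be found in $O(N+s)$ time, by hanging the lists below a binary tree of dummy items.

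**Algorithm. Bundle**

- Step 0) Set $[\lambda,\rho]:=[L,U]$ and put the $s$ cursors at their roots.
- Step 1) If $\lambda=\rho$, announce this value and **STOP**. Move each cursor down to the deepest node containing $[\lambda,\rho)$. If all cursors are at leaves, then $h$ has a constant value $y$ on $[\lambda,\rho)$. In that case, display $(\rho,y,\lambda)$; either message determines $x$, so announce it and **STOP**.
- Step 2) Give weight $2^{-d}$ to each cursor at an internal node of depth $d$. Let $\tau$ be a weighted median of their pivots. In each tree, consider the path from the cursor to the leaf containing $\tau$. Call the internal nodes of these paths *items*; they are generated only as needed. Set $N:=2s$.
- Step 3) If there are at most $N$ items, compute $h(\tau)$, display $(\tau,h(\tau),\tau)$, receive a message, and go to 6.
- Step 4) Select the $N$ items with the smallest left endpoints, breaking ties in favor of smaller depth. Let $\lambda_N$ be the largest of these endpoints. Let $y_i=h_i(l)$, where $[l,r)$ is the first unselected node of path $i$. Display $(\lambda_N,\Phi(y_1,\ldots,y_s),\tau)$. If the message is "$x\le\tau$," go to 6.
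- Step 5) Select in the same way the $N$ items with the largest right endpoints. Let $\rho_N$ be the smallest of these endpoints. For the first unselected node $[l,r)$ of path $i$, let $y_i=h_i(\tau)$ if it is a leaf, and $y_i=h_i(r)$ otherwise. Display $(\tau,\Phi(y_1,\ldots,y_s),\rho_N)$. If the message is "$x\ge\tau$," go to 6. Otherwise, double $N$ and go to 3.
- Step 6) Shrink $[\lambda,\rho]$ according to all messages received, and go to 1.

**Lemma 4:** Algorithm Bundle is a locator for $h$. It receives $O(D)$ messages and takes $O(sD)$ time in total.

*Proof:* The target always lies in $[\lambda,\rho]$. The displays in Steps 1) and 3) satisfy (4) because $h$ is nondecreasing.

Along a path the intervals are nested, so each selection consists of a prefix of every path. In Step 4), the first unselected node is either a leaf containing $\tau$ or an item with $\lambda_N\le l\le\tau$. In both cases,

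$$h_i(\lambda_N)\le y_i\le h_i(\tau).$$

Likewise, in Step 5), $h_i(\tau)\le y_i\le h_i(\rho_N)$. The monotonicity of $\Phi$ now gives (4).

Call one execution of Steps 2)–6) a *round*. After a round, $[\lambda,\rho]$ lies on one side of $\tau$. Unless the algorithm stops, all cursors with pivot at least $\tau$, or all with pivot at most $\tau$, then move down. Counting leaves as weightless, the total weight falls to at most $3/4$ of its value. It starts at no more than $s$ and is at least $2^{-D}$ while positive. Hence there are $O(D+\log s)=O(D)$ rounds.

A round with final budget $N$ takes $O(N)$ time and receives at most $2\log_2(N/s)\le N/s$ messages. It remains to show that the final budgets sum to $O(sD)$. The rounds with $N=2s$ contribute $O(sD)$. So does the last round, because there are never more than $sD$ items.

In any other round, $N\ge4s$, and the messages $x\ge\lambda_{N/2}$ and $x\le\rho_{N/2}$ have both arrived. The new interval therefore lies in $[\lambda_{N/2},\tau]$ or in $[\tau,\rho_{N/2}]$. In the first case, all $N/2$ items selected in Step 4) at budget $N/2$ contain the new $[\lambda,\rho)$. In the second case, the same holds for the items of Step 5). The next Step 1) thus makes at least $N/2-s\ge N/4$ cursor moves. There are at most $sD$ such moves altogether. ■

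### D. Recursion

**Theorem 5:** Suppose that the derivatives of $K$ convex piecewise-linear costs have search trees of depth at most $D$, where $D\ge\log_2 2K$. For finite bounds, an optimal solution of the isotone problem can be found in $O(KD\log^*K)$ time.

*Proof:* If $K\le4$, apply Lemma 3 with the locators of Lemma 4 for $s=1$.

Otherwise, let $s=\lceil\log_2K\rceil$, and divide the variables into $\lceil K/s\rceil$ consecutive parts of size at most $s$. The functions $A$ and $B$ of a part are the largest prefix sum and the smallest suffix sum of its derivatives. Both have the form required by Lemma 4. By Lemma 3, the reduced problem is solved in time

$$O\big((K/s)(sD+D\log K)\big)=O(KD).$$

Now solve each part recursively within the bounds provided by Lemma 2. The recursion has $O(\log^*K)$ levels, and each level takes $O(KD)$ time. ■

## IV. Preprocessing

### A. The Kink Tree

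The *kink tree* has root $\mathbb R$. The pivot of $[l,r)$ is the median of the distinct kink points in $(l,r)$, and the node is a leaf if there are none. The tree has $O(m)$ nodes and depth at most $\lceil\log_2(m+1)\rceil$. Every $g_j$ is constant on every leaf.

Gfeller and Sanders [7] answer range median queries by following an index range down such a tree. Here we must follow a maximizing cut as well.

**Lemma 6:** After $O(m\log m)$ preprocessing, the kink tree serves as a search tree for $A_{uv}$, $B_{uv}$, and $\kappa_{uv}$, for every $u\le v$. A root cursor is created in $O(1)$ time. Moreover, $E_{uv}(t)$, $\kappa_{uv}(t)$, $F_u(t)$, and any coordinate of the canonical solution (2) can be computed in $O(\log m)$ time.

*Proof:* Fix a node $I=[l,r)$, with pivot $a$ if it is internal. Let $m_I$ count the kink points in $(l,r)$, with multiplicity. Call $f_j$ *active* if it has a kink point there. Divide the cuts into at most $m_I+1$ consecutive *groups* by separating $j-1$ from $j$ exactly when $f_j$ is active.

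For two cuts in one group, the difference of their functions $S_i$ is constant on $I$. Hence each nonempty subset of a group has a *best* cut, the largest maximizer of $S_i(t)$, that does not depend on $t\in I$. At the root, the groups are singletons. Each group of a child is a union of consecutive groups of its parent.

Put $R_i(t)=F_i(t)-tS_i(t)$. This step function jumps by $-wt$ wherever $S_i$ jumps by $w$. The *record* of cut $i$ at $I$ consists of $i$, its group, $S_i(l)$, and $R_i(l)$. For each group, store:

1. the record of its best cut;
2. the increments $S_i(a)-S_i(l)$ and $R_i(a)-R_i(l)$, which are the same for all its cuts;
3. the groups containing it at the two children, and the first and last of the parent's groups that it contains.

These data convert any record at $I$ into the record at either child in $O(1)$ time.

For $t=l$ and for $t=a$, also store the array of the values $S_i(t)$ of the groups' best cuts. An array can be preprocessed in linear time so that the last maximum of any subarray is found in $O(1)$ time [2]. We do so for both arrays. At a leaf, the data involving $a$ are omitted.

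To build the structure, pass down the tree the list of kink points in $(l,r)$, ordered by function index. The increments are prefix sums along this list. The groups and best cuts of a child are found by scanning those of its parent at the child's left endpoint, which is $l$ or $a$. This takes $O(m_I+1)$ time at $I$, and $O(m\log m)$ time overall.

A cursor for $u\le v$ holds four records: those of $u$ and $v$, that of the best cut $u^*$ of $[u,v]$ in the group of $u$, and that of the best cut $v^*$ of $[u,v]$ in the group of $v$. At the root, $u^*=u$ and $v^*=v$.

Let $Q$ be a run of groups meeting $[u,v]$, and let $t\in\{l,a\}$. The largest maximizer of $S_i(t)$ among the cuts of $[u,v]$ in $Q$ is found, with its record, in $O(1)$ time. The only candidates are $u^*$ and $v^*$, if their groups belong to $Q$, and one subarray maximum over the groups of $Q$ strictly between theirs.

Taking $Q$ to be all groups gives $\kappa_{uv}(t)$ and $E_{uv}(t)$, and hence $A_{uv}(t)$ and $B_{uv}(t)$. To move to a child, let $Q$ make up the child's group of $u$, and let $t$ be the child's left endpoint. This gives the new $u^*$, and the new $v^*$ is found likewise. Thus all cursor operations take constant time.

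Descending to the leaf containing $t$ gives $\kappa_{uv}(t)$, $E_{uv}(t)$, and $F_u(t)=tS_u(l)+R_u(l)$.

Finally, to compute $x_j$, go left exactly when $\kappa_{uv}(a)\ge j$. At the leaf $[l,r)$ reached, $\inf\{t:\kappa_{uv}(t)\ge j\}$ equals $l$ if $\kappa_{uv}\ge j$ there, and $r$ otherwise. Its projection onto $[L,U]$ is $x_j$. ■

### B. Cost Tables

Formula (1) also requires integrals of $E_{uv}$. Arrange the cuts $0,\ldots,n$ in a balanced binary search tree. If the subtree of cut $c$ holds the cuts $p,\ldots,q$, call the pieces $(i,c]$ for $p\le i\le c$, and $(c,i]$ for $c\le i\le q$, *anchored*. Any piece $(u,v]$ splits into at most two nonempty anchored pieces at the highest node $c\in[u,v]$. This node is found in $O(\log m)$ time.

**Lemma 7:** After $O(m\log m)$ preprocessing, $z_{uv}(L,U)$ can be computed in $O(\log m)$ time for every anchored piece and all finite $L\le U$.

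*Proof:* Let $t_0$ and $t_1$ be the smallest and largest kink points. We first tabulate

$$Z_{uv}=\int_{t_0}^{t_1}E_{uv}$$

for all anchored pieces. Fix $c,p,q$ as above. We have $Z_{cc}=F_c(t_1)-F_c(t_0)$. For the pieces $(c,i]$, it therefore suffices to integrate the nonnegative functions $e_j=E_{cj}-E_{c,j-1}$, $c<j\le q$. These depend only on $g_{c+1},\ldots,g_q$.

Compute all $e_j(t_1)$ by a scan, and initialize their integrals to $e_j(t_1)(t_1-t_0)$. Then process the kink points of $f_{c+1},\ldots,f_q$ in decreasing order.

Passing a kink point $t'$ of $f_j$ lowers $g_j$ by its increment $w$. This leaves $e_i$ unchanged for $i<j$. For $i\ge j$, we have

$$e_j+\cdots+e_i=\Big(\max_{j\le i'\le i}S_{i'}-E_{c,j-1}\Big)^+,$$

so this sum is replaced by $(e_j+\cdots+e_i-w)^+$. In other words, the amount $w$ is removed from $e_j,e_{j+1},\ldots$, from left to right, as far as they last. Whenever an amount $w'$ is removed from $e_i$, subtract $w'(t'-t_0)$ from its integral.

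Every removal either finishes a kink point or sets an entry to zero permanently. The number of removals is thus linear. We skip zero entries by the theorem of Gabow and Tarjan [5]: when the tree of possible unions is known in advance, a sequence of unions and finds takes time linear in the numbers of elements and operations. Here that tree is a path, and a zero entry is united with its right neighbor.

The pieces $(i,c]$ are treated symmetrically. The function $E_{ic}-S_c$ is the largest prefix sum of $-g_c,\ldots,-g_{i+1}$, and these terms decrease in a sweep from left to right.

Sorted lists of kink points are passed down the tree of cuts by stable partition. Each level takes $O(m)$ time, so the tables take $O(m\log m)$ time.

Now let $t\in[t_0,t_1]$. For a piece $(c,v]$, put $i=\kappa_{cv}(t)$. The monotonicity of the maximizing cuts gives $E_{cv}=E_{ci}$ to the left of $t$, and $E_{ci}=S_i$ to its right. Hence

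$$\int_{t_0}^{t}E_{cv}=Z_{ci}-F_i(t_1)+F_i(t).$$

For a piece $(u,c]$, put $i=\kappa_{uc}(t)$. Then $E_{uc}=E_{ic}$ to the right of $t$, and $E_{ic}=S_i$ to its left. Hence

$$\int_t^{t_1}E_{uc}=Z_{ic}-F_i(t)+F_i(t_0).$$

On each side of $[t_0,t_1]$, the function $E_{uv}$ is constant. Thus (1) requires only $O(1)$ table entries and applications of Lemma 6. ■

## V. Splicing Algorithm

### A. The Algorithm

**Algorithm. Splice**

- Step 0) *Preprocessing, done once*: Build the structures of Lemmas 6 and 7.
- Step 1) Split each piece of the query into at most two anchored pieces, which inherit its shift. Rename the results $(u_i,v_i]$, with shifts $\delta_i$.
- Step 2) Create root cursors for $A_{u_iv_i}(\cdot+\delta_i)$ and $B_{u_iv_i}(\cdot+\delta_i)$. These cursors subtract $\delta_i$ from every pivot and endpoint that they report.
- Step 3) Compute an optimal solution $\xi$ of the reduced problem by Theorem 5.
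- Step 4) Return $\sum_i z_{u_iv_i}(\xi_{2i-1}+\delta_i,\ \xi_{2i}+\delta_i)$. **STOP**.

**Theorem 8:** Convex piecewise-linear functions $f_1,\ldots,f_n$ with $m\ge n$ kink points can be preprocessed in $O(m\log m)$ time and space so that the optimal value of SP, for any $k\le m$ pieces and any shifts, is found in

$$O(k\log m\log^*k)$$

worst-case time. Each coordinate of one optimal solution is then available in $O(\log m)$ time. The bounds $L=-\infty$ and $U=\infty$ are allowed, and unbounded instances are recognized.

*Proof:* First let the bounds be finite. Correctness follows from Lemma 2. Steps 1), 2), and 4) take $O(k\log m)$ time by Lemmas 6 and 7. In Step 3), we have $K\le4k$ and may take $D=\lceil\log_2 8m\rceil$.

To obtain a coordinate, find its anchored piece by binary search. Apply Lemma 6 with the bounds used for that piece in Step 4), and subtract its shift.

For infinite bounds, replace each by a finite one lying strictly beyond all shifted kink points and beyond the other bound, if that is finite. Such numbers are obtained from $t_0$, $t_1$, and the shifts in $O(k)$ time. Apply (3) to the whole spliced instance. Its functions $A\ge0$ and $B\le0$ are constant beyond the kink points, so moving a substituted bound outward lowers the optimal value at a constant nonnegative rate. Solve again with the substituted bounds moved outward by one. If the value falls, the instance is unbounded. Otherwise, the first solution is optimal. ■

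In particular, the optimal value of every subproblem $\mathcal P_u^v$ of [17] is available in $O(\log m)$ time. So is the error of the weighted isotonic median regression of every interval of a data sequence.

### B. Timetabling

Let job $j$ have processing time $p_j$ and a convex piecewise-linear cost $\phi_j(C_j)$ of its completion time. The costs have $m\ge n$ kink points in total. The machine is available from time zero and may stand idle. A job may also have a release date and a deadline, which confine $C_j$ to a nonempty interval $[r_j+p_j,\bar d_j]$.

**Corollary 9:** A job sequence can be preprocessed in $O(m\log m)$ time with the following effect. If it is cut into $k$ pieces, which are then permuted and possibly reversed, the feasibility and the optimal timetable cost of the new sequence are determined in $O(k\log m\log^*k)$ time.

*Proof:* Ignore release dates, deadlines, and reversals at first. Put $P_j=p_1+\cdots+p_j$ and $f_j(x)=\phi_j(x+P_j)$. The usual substitution $x_j=C_j-P_j$ turns timetabling into an isotone problem with $L=0$ and $U=\infty$.

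In the new sequence, suppose that the piece $(u,v]$ is preceded by total processing time $Q$. The same substitution gives its job $j$ the cost

$$\phi_j(x+Q+P_j-P_u)=f_j(x+Q-P_u).$$

This is an instance of SP, with shift $Q-P_u$ for this piece. To allow reversals, preprocess the sequence followed by its mirror image.

Let $\psi_j(C)$ be the distance from $C$ to $[r_j+p_j,\bar d_j]$. Build one structure for the costs $\psi_j$. A sequence is feasible exactly when its optimal value there is zero. Build a second structure for $\phi_j+W\psi_j$, where $W=1+\sum_j\sup|\phi_j'|$.

The slopes of the $\psi_j$ are integers, while any two prefix sums of the slopes of the $\phi_j$ differ by less than $W$. Hence a maximizing cut for the combined costs is also a maximizing cut for the $\psi_j$. By Lemma 1, for a feasible sequence and every sufficiently large finite $U$, each optimum of the combined costs has zero penalty. The second structure therefore gives the constrained optimal value. ■

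Call a rearrangement with $O(1)$ pieces a *move*. Swaps, block relocations, block exchanges, and block reversals are moves. Each is evaluated in $O(\log m)$ worst-case time, whatever the lengths of its pieces. For example, all swaps are evaluated in $O((m+n^2)\log m)$ time.

A search procedure also accepts moves. A *trial* returns the optimal cost that a move would produce. A *commit* applies a move to the current sequence. Moves are specified by positions in the current sequence.

**Corollary 10:** For each integer $b\in[1,m]$, after $O(m\log m)$ preprocessing, commits can be supported in $O((m/b)\log m)$ amortized time and trials in $O(b\log m\log^*b)$ worst-case time.

*Proof:* Repeat the preprocessing after every $b$ commits. In between, the current sequence consists of $O(b)$ pieces of the preprocessed one. Keep them in a balanced tree with subtree lengths and reversal flags. A commit makes $O(1)$ splits, joins, and reversals, in $O(\log m)$ time. A trial lists the pieces, applies its move to this list, and invokes Corollary 9. ■

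## VI. Lower Bounds

### A. Query Time

Once the functions, the pieces, and the bounds are fixed, Algorithm Splice is an algebraic computation tree in the shifts. It performs arithmetic operations and branches on signs. The following bound holds for every such tree, however much preprocessing went into it.

**Proposition 11:** For every $k\le m$, there are instances of SP for which every algebraic computation tree computing the optimal value from the shifts has depth $\Omega(k\log m)$. With disjoint pieces, the bound $\Omega(k\log(1+m/k))$ holds.

*Proof:* Take $n=m$, $f_j(x)=(x-j)^+$, $L=0$, and $U=1$. Let every piece have length $\ell$. The zero vector is optimal, so the value is

$$\sum_{i=1}^k\ \sum_{u_i<j\le v_i}(\delta_i-j)^+ .$$

This function agrees with $(\ell+1)^k$ different affine functions on as many open boxes. A tree of depth $d$ has at most $3^d$ leaves, and each leaf returns a rational function of the shifts. For each box, some leaf is reached on a subset of positive measure. Its rational function must then be identical to the affine function of that box. Hence $3^d\ge(\ell+1)^k$. Take $\ell=m$, or $\ell=\lfloor m/k\rfloor$ for disjoint pieces. ■

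### B. Trials Versus Commits

The *online matrix–vector (OMv) conjecture* of Henzinger *et al.* [9] concerns a Boolean $N\times N$ matrix and $N$ Boolean vectors that arrive one at a time. It states that, for no $\varepsilon>0$, can the Boolean products be computed in total time $O(N^{3-\varepsilon})$, if each must be reported before the next vector arrives. The next reduction uses the tiling method of [9].

**Theorem 12:** Assume the OMv conjecture, and let $\alpha,\beta\ge0$ with $\alpha+\beta<1$. No deterministic structure with polynomial preprocessing supports commits in $O(n^\alpha)$ and trials in $O(n^\beta)$ amortized time. This holds even for total tardiness, where $m=n$, with integer data of size $O(n^2)$ and moves that relocate one job.

*Proof:* Let $M$ be a Boolean $n_1\times n_2$ matrix. For each row $i$, create unit jobs $(i,1),\ldots,(i,n_2)$ and a unit *switch* job. Also create jobs $J_1,\ldots,J_{n_2}$, where $J_\theta$ has length $\theta$. If $M_{ij}=1$, job $(i,j)$ has due date $(i-1)(n_2+1)+2j$. Every other due date equals the total processing time.

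Represent $u\in\{0,1\}^{n_1}$ by listing the rows in order, followed by the jobs $J_\theta$. The switch of row $i$ stands directly before that row if $u_i=1$, and directly after it otherwise. Changing $u$ takes at most $n_1$ commits.

Consider the trial that moves $J_\theta$ to the front. A timetable without idle time is optimal, and in it job $(i,j)$ completes at $(i-1)(n_2+1)+j+u_i+\theta$. The trial therefore returns

$$T_u(\theta)=\sum_{i,j}M_{ij}(u_i+\theta-j)^+ .$$

It follows that

$$T_u(\theta)-T_0(\theta)=\sum_{j\le\theta}(u^{\mathsf T}M)_j .$$

With the values $T_0(\theta)$ computed in advance, $n_2$ trials determine $u^{\mathsf T}M$.

Put $\varepsilon=(1-\alpha-\beta)/2$, $n_1=\lceil s^{\beta+\varepsilon}\rceil$, and $n_2=\lceil s^{\alpha+\varepsilon}\rceil$. Then $n=\Theta(s)$, and one product takes $O(n_1s^\alpha+n_2s^\beta)=O(s^{1-\varepsilon})$ time.

Let all preprocessing for $M$ take $O(s^c)$ time, where $c\ge1$. Given an $N\times N$ matrix, set $s=N^{1/c}$ and cover its transpose with $O(N^2/s)$ tiles of the above shape. Preprocessing the tiles takes $O(N^{3-1/c})$ time. The $N$ online products take $O(N^{3-\varepsilon/c})$ time. This contradicts the conjecture. ■

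With $b=\lceil m^\beta\rceil$, Corollary 10 attains every pair of exponents with $\alpha+\beta=1$, up to logarithmic factors.

## VII. Discussion and Future Research

The time bound that [17] establishes for one isotone problem suffices to prepare for all its splices of at most $m$ pieces. The resulting query time is optimal for a fixed number of pieces in the model of Section VI-A. We do not claim a faster solution of a single instance from scratch.

Three questions remain. First, we do not know whether the factor $\log^*k$ can be removed. Second, our structure takes $O(m\log m)$ space, whereas cascading descent takes $O(m)$. Third, resequencing jobs changes the slopes of the functions in the Lagrangian bound of [17], and such changes are not shifts. Supporting them would make the method applicable across the nodes of a branch-and-bound tree.
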